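# A COUNTING PROOF OF THE STRONG-QUERY LOWER BOUND FOR WEAK-STRONG ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the weak-strong oracle model, an algorithm pays for exact distances and has free access to α-approximate distances, a random subset of which are corrupted. The main theorem of Anonymous (2027) bounds the number of exact queries from below in terms of the certificate overlap of a family of planted metrics. We give a short counting proof of this theorem, with the same hypotheses and constants. We run the algorithm on many metrics that share one table of weak answers, and count the correct runs. Linearity of expectation proves the list-recovery bound, and one application of Cauchy–Schwarz then proves the decision bound.

We also give a short argument that strengthens the accompanying diameter result. At the standard corruption rate $\frac13$, a $2\alpha^2$-approximation needs no exact queries. The previous guarantee was $2\alpha^2+1$ with $O(\log^2 n)$ exact queries, and every factor below $2\alpha^2$ requires $\Omega(n)$.

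## 1 INTRODUCTION

Accurate distances between documents or images are often costly to compute, while rough estimates are cheap. Bateni et al. (2024) introduced the weak-strong oracle model to measure how many costly evaluations a metric problem needs. In the *α-WSO* version studied by Anonymous (2027), an unknown $n$-point metric $(\mathcal X,d)$ is available in two ways:

- The **strong oracle** $\mathcal{SO}$ reports $d(x,y)$ at unit cost.
- The **weak oracle** $\mathcal{WO}_\alpha$ is free and reports a value in $[d(x,y)/\alpha,\ \alpha d(x,y)]$, unless the pair is corrupted. Pairs are corrupted independently with probability at most $p$, and an adversary chooses their values.

Anonymous (2027) derive lower bounds for diameter, closest pair, 1-center and exact minimum spanning tree from a single meta-theorem, their Theorem 4.4. Roughly, if the weak oracle can conceal any one of $K$ perturbations, and a strong query tests at most $w$ of them, then $\Omega(pK/w)$ strong queries are needed.

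Their proof, the only one we know, treats the problem as statistical inference. It draws one perturbation at random and determines how much the algorithm can learn about it. The resulting bound, however, has the form of a count.

> *Can the meta-theorem be proved, with its exact constants, by counting alone?*

## 2 OUR CONTRIBUTIONS

Our main contribution is a counting proof of the following result, given in full in Section C.1.

**Theorem 2.1** (Informal meta-theorem of Anonymous, 2027; Theorem 3.3). *For a flagged family of $K$ planted metrics with overlap $w$, telling a planted metric from the baseline takes $\Omega(K/w)$ strong queries. Producing a list of $L$ candidates that contains the planted one, using $q$ strong queries, requires $wq+L=\Omega(K)$.*

We keep the original adversary, which makes a random set $S$ of candidates look planted, and replace the analysis. Conditioned on $e\in S$, the weak oracle for the baseline is already a legal weak oracle for the metric planted at $e$. We can therefore run the algorithm on all the metrics indexed by $S$ with the same weak answers. Many of these runs must be correct, yet all but $wq$ of them repeat the baseline run.

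Choosing one planted metric at random introduces the random denominator $|S|$ and a second distribution on weak answers. Much of the original proof handles these two objects. Neither arises in the count, as Table 1 shows.

Table 1: The analysis after the adversary has been defined.

| Original proof | This proof |
|---|---|
| Likelihood ratio of two transcript laws; posterior of the planted pair; expectation of $1/\lvert S\rvert$ under the planted mixture | Linearity of expectation |
| Total variation bound; hybrid output law; data processing and triangle inequalities | One covariance bound |

The principal application of the meta-theorem is a barrier at factor $2\alpha^2$ for the diameter. Our second contribution is an estimator that attains this factor. Its analysis uses only the triangle inequality and Hoeffding's bound.

**Theorem 2.2** (Informal diameter result; Theorem 4.1 and Corollary 4.2). *Let $p=\frac13$. The strong-query complexity of $c$-approximating the diameter is $\Theta(n^2)$ for $c<2$, is $\Theta(n)$ for $2\le c<2\alpha^2$, and is zero for $c\ge2\alpha^2$.*

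The two lower bounds are due to Anonymous (2027), and we rederive them. The zero-query upper bound is, to our knowledge, new.

## 3 LOWER BOUNDING FRAMEWORK

The definitions and theorem statements in this section are those of Anonymous (2027). Section B fixes the conventions of the model.

### 3.1 The Meta-Theorem

**Definition 3.1** (Perturbation family). *Let $\mathcal K\subseteq\binom{\mathcal X}{2}$ be a set of $K\ge1$ candidate pairs. A* perturbation family *specifies a baseline metric $d_0$ and one planted metric $d_e$ per candidate $e$. Its* certifying sets *and* overlap *are*

$$W_e:=\{f: d_e(f)\ne d_0(f)\},\qquad w:=\max_f\big|\{e\in\mathcal K: f\in W_e\}\big|.$$

**Definition 3.2** (Flagged family). *For a pair $f$, put*

$$V_f:=\{d_0(f)\}\cup\{d_e(f):e\in\mathcal K\setminus\{f\}\}.$$

*The family is* flagged *if $e\in W_e$ for all candidates $e$, and $\max V_f\le\alpha^2\min V_f$ for all pairs $f$.*

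Write $\mathcal B_i$ for the set of acceptable outputs on $d_i$, where $i\in\{0\}\cup\mathcal K$.

**Theorem 3.3** (Meta-theorem; Anonymous, 2027, Theorem 4.4). *Let $\alpha\ge1$ and $p\in(0,\frac12)$, and fix a flagged family with $K$ candidates and overlap $w$. Suppose an algorithm makes at most $q$ strong queries and any number of weak queries.*

*(i) Let $\eta\in[0,\frac12)$, and suppose $\mathcal B_0\cap\mathcal B_e=\emptyset$ for all $e\in\mathcal K$. If on each $d_i$, $i\in\{0\}\cup\mathcal K$, the output lies in $\mathcal B_i$ with probability at least $1-\eta$, then*

$$wq\ \ge\ pK\left(1-2\eta-\frac12\sqrt{\frac{1-p}{pK}}\right).$$

*(ii) Let $\eta\in[0,1)$. If the output is always a list of at most $L$ candidates, and on each $d_e$ it contains $e$ with probability at least $1-\eta$, then*

$$wq\ \ge\ (1-\eta)pK-L.$$

### 3.2 Approximation Barriers for the Diameter

Let $\Delta$ be the diameter of $(\mathcal X,d)$. A *$c$-approximation* of $\Delta$ is a number in $[\Delta/c,\Delta]$. Applying part (i) to a uniform metric with one stretched pair gives the next result, proved in Section C.2.

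**Corollary 3.4** (Anonymous, 2027, Theorem 4.8). *Fix $\alpha\ge1$ and $p=\frac13$. Computing a $c$-approximation of $\Delta$ with probability at least $\frac23$ takes $\Omega(n)$ strong queries when $c<2\alpha^2$, and $\Omega(n^2)$ when $c<2$.*

## 4 MAX-RIGIDITY

Anonymous (2027) call an objective Max-Rigid when the triangle inequality forces a large value to show on many pairs. Our estimator uses this directly: every three-leg path between a farthest pair has a long leg. Throughout this section, $p=\frac13$.

### 4.1 A Path Estimator

For $A,B\subseteq\mathcal X$, let $\Delta_{A,B}:=\max_{u\in A,\,v\in B}d(u,v)$. Set

$$m:=\lceil800\ln n\rceil,\qquad k:=m-4,\qquad r:=\lceil0.38k\rceil.$$

**Algorithm 1** Path-Quantile estimator

**Require:** $A,B\subseteq\mathcal X$ with $|A|,|B|\ge m$.

1. Fix distinct $s_1,\dots,s_m\in A$ and distinct $t_1,\dots,t_m\in B$. If $A=B$, take $s_i=t_i$.
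2. Obtain each $d(t_i,s_i)$, using a strong query only when $t_i\ne s_i$.
3. For each $u\in A$ and $v\in B$ with $u\ne v$, take the first $k$ indices $i$ with $s_i,t_i\notin\{u,v\}$. (At most four indices fail this condition.) Give the path $u\to t_i\to s_i\to v$ the score
$$h_i:=\max\left\{\frac{\mathcal{WO}_\alpha(u,t_i)}{\alpha},\ d(t_i,s_i),\ \frac{\mathcal{WO}_\alpha(s_i,v)}{\alpha}\right\}.$$
Let $H(u,v)$ be the $r$-th smallest of these $k$ scores.
4. Return $\hat\Delta:=\max_{u,v}H(u,v)$.

Both weak answers on a path may be uncorrupted with probability only $\frac49$. As Anonymous (2027, Remark C.6) point out for 1-center, this defeats a median argument. For a farthest pair, however, a score can be too small only if one particular leg is corrupted, which has probability at most $\frac13$. A quantile between $\frac13$ and $\frac49$ therefore controls both kinds of error.

**Theorem 4.1** (Path estimator). *Algorithm 1 makes at most $m=O(\log n)$ strong queries. With probability $1-O(n^{-3})$,*

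$$\frac{\Delta_{A,B}}{2\alpha^2+1}\le\hat\Delta\le\Delta_{A,B}.$$

*If $A=B$, it makes no strong queries, and $2\alpha^2+1$ can be replaced by $2\alpha^2$.*

The proof is in Section D. The Anchor-Median algorithm of Anonymous (2027, Theorem 3.2) gives the factor $2\alpha^2+1$ with $O(\log^2n)$ strong queries, under the same hypotheses. It retains two advantages. Its running time is near-linear, whereas Algorithm 1 loops over all pairs. Its median argument also adapts to every fixed $p<\frac12$, whereas ours needs $p<(1-p)^2$.

### 4.2 Application

**Corollary 4.2** (Complexity of the diameter). *Fix $\alpha,c\ge1$. For large $n$, the number of strong queries needed to $c$-approximate $\Delta$ with probability at least $\frac23$ is given by Table 2.*

Table 2: Strong-query complexity of the diameter.

| Factor | $c<2$ | $2\le c<2\alpha^2$ | $c\ge2\alpha^2$ |
|---|---|---|---|
| Strong queries | $\Theta(n^2)$ | $\Theta(n)$ | $0$ |

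## 5 MIN-FLUIDITY

One distance in a uniform metric can shrink by any factor while the others stay fixed. Anonymous (2027) call this behavior Min-Fluidity. For completeness, Section E derives their bound for minima from Theorem 3.3.

**Corollary 5.1** (Anonymous, 2027, Corollary E.5). *Fix $c\ge1$ and $p=\frac13$. Estimating $\min_{e\in\mathcal K}d(e)$ within factor $c$, or finding a candidate within factor $c$ of this minimum, takes $\Omega(K)$ strong queries at success probability $\frac23$. In particular, closest pair takes $\Omega(n^2)$.*

## AI USE STATEMENT

This paper and its proofs were produced by an AI model. The proofs have not been machine-checked.

## A RELATED WORK

The closest work is Anonymous (2027). We take from it the meta-theorem, flagged families, the adversary with random false flags, the dilation and contraction instances, and the three-leg path through anchors. In both proofs of the meta-theorem, the square-root term comes from the variance of the number of flags.

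Comparing a run with a baseline run until it reads a changed coordinate is the classical block-sensitivity argument of Nisan (1991). Its version for overlapping blocks underlies randomized certificate complexity and fractional block sensitivity (Aaronson, 2008; Tal, 2013; Gilmer et al., 2016). Conditioning on each member of a random set in turn is a standard device from size biasing (see Arratia et al., 2019). Our observation is that, applied to the number of correct runs, these devices give Theorem 3.3 with no loss in the constants.

Bateni et al. (2024) estimate distances by medians of weak answers to anchors, and Algorithm 1 is a variation on that idea. Pradhan et al. (2026) and Friggstad et al. (2026a; 2026b) give further algorithms and problem-specific lower bounds for clustering. Algorithms with no strong queries are known for approximate minimum spanning trees (Bateni et al., 2024; Anand et al., 2026). With exact queries alone, the linear-query 2-approximation of the diameter is classical (see Indyk, 1999).

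## B MATHEMATICAL SETTING AND DEFINITIONS

**Oracles.** We assume $n\ge3$. A pair is an unordered pair of distinct points. A weak oracle is *legal for $d$* if pairs are declared corrupted independently, each with probability at most $p$, and every uncorrupted pair $f$ is answered in $[d(f)/\alpha,\alpha d(f)]$. Subject to this, the adversary may choose all answers, even adaptively. A repeated query receives the same answer.

**Algorithms.** Algorithms may be randomized and adaptive. A success guarantee must hold against every legal weak oracle, with probability taken over the oracle and the algorithm's independent coins.

**Concentration.** Section D uses the following bound of Hoeffding (1963). If $Z$ is a sum of $k$ independent indicators and $\delta>0$, then each of $\Pr[Z\ge\mathbb EZ+\delta k]$ and $\Pr[Z\le\mathbb EZ-\delta k]$ is at most $e^{-2\delta^2k}$.

## C ADDITIONAL DETAILS FOR LOWER BOUNDS

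### C.1 Proof of the Meta-Theorem

*Proof of Theorem 3.3.* Let $S$ contain each candidate independently with probability $p$, and define a table of weak answers by

$$T(f):=\begin{cases}d_f(f),&f\in S,\\ \alpha\min V_f,&f\notin S.\end{cases}$$

Since the family is flagged, $\alpha\min V_f\in[x/\alpha,\alpha x]$ for every $x\in V_f$. Hence $T$ is legal for $d_0$, with corrupted set $S$. Conditioned on $e\in S$, it is legal for $d_e$, with corrupted set $S\setminus\{e\}$: the answer at $e$ is exact, and the other candidates still lie in $S$ independently with probability $p$.

Run the algorithm on $d_0$ and on every $d_e$ with $e\in S$, using the same table $T$ and the same coins. Let $N$ be the number of $e\in S$ for which the run on $d_e$ is correct. Then

$$\mathbb EN=\sum_{e\in\mathcal K}p\cdot\Pr[\text{the run on }d_e\text{ is correct}\mid e\in S]\ \ge\ (1-\eta)pK.\tag{1}$$

If the baseline run makes no strong query in $W_e$, then the run on $d_e$ receives the same answers step by step and gives the same output. Each of the at most $q$ baseline queries lies in at most $w$ certifying sets. So *all but at most $wq$ planted runs give the baseline output.*

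*Part (ii).* The baseline list is correct for at most $L$ planted metrics, so $N\le wq+L$. Together with (1), this is the claim.

*Part (i).* Let $I$ indicate that the baseline run is wrong. If $I=0$, its output is wrong for every planted metric, so $N\le wq$. In all cases $N\le|S|$. Thus $N\le wq+I|S|$. We have $\mathbb EI\le\eta$, $\operatorname{Var}I\le\frac14$ and $|S|\sim\operatorname{Bin}(K,p)$, so Cauchy–Schwarz gives

$$\mathbb EN\ \le\ wq+\mathbb EI\cdot\mathbb E|S|+\operatorname{Cov}(I,|S|)\ \le\ wq+\eta pK+\tfrac12\sqrt{p(1-p)K}.$$

Together with (1), this yields $wq\ge(1-2\eta)pK-\frac12\sqrt{p(1-p)K}$, which is the claim. □

### C.2 Proof of the Diameter Barriers

*Proof of Corollary 3.4.* Take every pair as a candidate, so $K=\binom n2$. For $\lambda\in\{1,\alpha^2\}$, define

$$d_0(f):=1,\qquad d_e(f):=\max\{1,\lambda|e\cap f|\}.$$

The triangles of $d_e$ have sides $(1,1,1)$, $(1,\lambda,\lambda)$ or $(\lambda,\lambda,2\lambda)$, so $d_e$ is a metric of diameter $2\lambda$. The family is flagged because $d_e(e)\ne1$ and $V_f\subseteq\{1,\lambda\}$.

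When $c<2\lambda$, the acceptable intervals $[1/c,1]$ and $[2\lambda/c,2\lambda]$ are disjoint. Theorem 3.3(i) with $p=\eta=\frac13$ gives

$$wq\ge K/9-\sqrt{2K}/6=\Omega(n^2).$$

For $\lambda=\alpha^2$, only pairs meeting $e$ can change, so $w\le2n-3$ and $q=\Omega(n)$. For $\lambda=1$, only $e$ changes, so $w=1$ and $q=\Omega(n^2)$. □

## D ADDITIONAL DETAILS FOR MAX-RIGIDITY

*Proof of Theorem 4.1.* The query bounds follow from step 2. Write $D:=\Delta_{A,B}$. Let $c:=2\alpha^2$ if $A=B$, and $c:=2\alpha^2+1$ otherwise. For fixed $u,v$, the anchors used in step 3 avoid $u$ and $v$. The $2k$ *outer legs* $\{u,t_i\}$ and $\{s_i,v\}$ are therefore distinct pairs, and they are corrupted independently.

*Upper bound.* Fix $u,v$. Every leg joins a point of $A$ to a point of $B$, so $h_i\le D$ whenever both outer legs of path $i$ are uncorrupted. These events are independent, and each has probability at least $\frac49>0.38+0.06$. If $H(u,v)>D$, then at most $r-1<0.38k$ of them occur. By Hoeffding's bound,

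$$\Pr[H(u,v)>D]\le e^{-2(0.06)^2k}=O(n^{-5.76}).$$

A union bound over at most $n^2$ choices of $u,v$ gives $\hat\Delta\le D$ with probability $1-O(n^{-3})$.

*Lower bound.* Fix $u\in A$ and $v\in B$ with $d(u,v)=D$. On each path, mark the outer leg that is longer under $d$, breaking ties by a fixed rule. If the marked leg of path $i$ is uncorrupted, then its length, and hence that of both outer legs, is at most $\alpha^2h_i$. The middle leg has length at most $h_i$, and has length zero if $A=B$. So

$$D\le2\alpha^2h_i+d(t_i,s_i)\le c\,h_i.$$

Thus $H(u,v)<D/c$ requires at least $r\ge0.38k$ corrupted marked legs. The marks depend only on $d$, so these legs are corrupted independently, each with probability at most $\frac13<0.38-0.045$. Hence

$$\Pr[\hat\Delta<D/c]\le e^{-2(0.045)^2k}=O(n^{-3.24}).\qquad\square$$

*Proof of Corollary 4.2.* The lower bounds are Corollary 3.4. Querying all pairs finds $\Delta$ exactly. The largest of the $n-1$ distances from a fixed point lies in $[\Delta/2,\Delta]$ by the triangle inequality. The last column is Theorem 4.1 with $A=B=\mathcal X$. □

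## E ADDITIONAL DETAILS FOR MIN-FLUIDITY

*Proof of Corollary 5.1.* Let $d_0$ equal $1$ on all pairs, and obtain $d_e$ by lowering the distance at $e$ to $a:=1/(2c^2)$. Each triangle has sides $(1,1,1)$ or $(a,1,1)$, so $d_e$ is a metric. Here $W_e=\{e\}$ and $V_f=\{1\}$, so the family is flagged with $w=1$.

The acceptable estimates form the intervals $[1/c,c]$ on $d_0$ and $[a/c,ca]$ on $d_e$. These are disjoint, so Theorem 3.3(i) gives $q\ge K/9-\sqrt{2K}/6$. The only acceptable candidate on $d_e$ is $e$, so for the search problem Theorem 3.3(ii) with $L=1$ gives $q\ge2K/9-1$. □
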